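# Minimizing decision table sizes in asymmetric influence diagrams: twin cells

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision table can be reduced by deleting cells that never occur and dimensions that never matter. The zero probabilities that rule out cells can also make dimensions irrelevant, and no test on the graph can see this. This paper asks which shrinkings follow from the graph and the positions of the zeros, whatever the other numbers are. We consider no-forgetting networks with finite frames in which every decision carries a cost, and define a combinatorial relation between cells, called twinship. Twins always have the same optimal actions. We prove the converse, for any number of decisions, under either of two conditions: every two decisions share a value node, or the costs depend on observed prices with enough values. Twins can be found in time polynomial in the size of the network and its decision tree. For staged networks of fixed width, a finite-state test for twins can be built in linear time. When both conditions are dropped, deciding whether a dimension can be deleted is complete for the universal theory of the reals.

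## 1 Introduction

The solution of an influence diagram consists of one table for each decision, and these tables grow exponentially with the number of observations. It is therefore useful to know, before the numbers are assessed, which parts of a table will be needed.

Zhang, Qi and Poole [22] distinguish two lossless reductions. *Cell shrinking* deletes situations of probability zero. *Dimension shrinking* deletes an observation on which the optimal action does not depend. They detect the second from the graph, by means of lonely arcs.

The two reductions have largely been studied apart. Cell shrinking belongs to the literature on asymmetric decision problems [3, 7, 20]. Graphical tests for dimension shrinking have been developed by Shachter [18], Nielsen and Jensen [14], and Lauritzen and Nilsson [11]. Van Merwijk, Carey and Everitt [21] proved the last of these complete for random observations in soluble diagrams; see [5] for insoluble ones.

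The two reductions interact, however. Suppose a plant has two units in independent binary conditions $x_1$ and $x_2$. An independent switch $o\in\{1,2\}$ selects the unit in service, and an inspection $b=x_{3-o}$ reports on the idle unit. A decision $d$ observes $o$ and $b$, and the utility depends on $d$ and on $y=x_o$. All four cells of the table can occur, and the arc $b\to d$ is not lonely. Yet the zeros in the tables of $b$ and $y$ make the $b$-dimension irrelevant.

This small case is explained by context-specific independence [4]. What explains all such cases? With several decisions, a list of independencies among the variables is not obviously enough. An observation may matter now only because it changes what will be worth knowing later, and that in turn depends on which later cells can be merged.

We answer the question for no-forgetting networks in which decisions carry costs (Section 2). The answer is a relation between cells, *twinship*, whose definition involves no numbers (Sections 3 and 4). Twins can always be merged. Our main theorem is that no other cells can be merged safely, provided that every two decisions share a value node or that costs depend on prices with enough values. The first condition covers every influence diagram whose value node has all the decisions among its parents.

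Section 5 gives algorithms. For staged networks of fixed width, they avoid enumerating the exponentially many cells. Section 6 shows that without a condition of the above kind, no complete test runs in polynomial time unless P = NP, even when the decision tree is part of the input.

## 2 Decision networks and patterns

We use the terminology of [22]. A *decision network* is an acyclic directed graph of random, decision and value nodes, called its *skeleton*, together with a conditional probability table for each random node and a real table $f_v$ for each value node $v$. Frames are finite. The utility is the sum of the value tables.

The decisions are $d_1,\dots,d_n$. The frame $A_t$ of $d_t$ contains an arbitrarily chosen reference action, written $0$. Every action is available in every situation.

Each $d_t$ has a *price* $z_t$, which is a random root with $r_t\ge1$ values. It also has a *cost node*, which is a value node with parents $z_t,d_t$ and table $c_t(z,a)$. This table is added to the utility, and its entries may have either sign. The only children of $z_t$ are $d_t$ and the cost node. Observed cost fluctuations of this kind are standard in dynamic discrete choice [16].

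If $r_t=1$, the cost is *plain*. A plain cost can be absorbed into any value node that has $d_t$ as a parent. So a network in which each decision is a parent of some value node fits this setup, with all $r_t=1$.

From now on, "random node" and "value node" exclude prices and cost nodes. We assume *no-forgetting*: $d_t$ and its parents other than $z_t$ are parents of all later decisions.

A *row* is a pair consisting of a random node and a configuration of its parents. A *pattern* consists of a skeleton, the frames, and a nonempty set $\Sigma_\rho$ of values for each row $\rho$. A network is *over* the pattern if the distribution in each row $\rho$ has support exactly $\Sigma_\rho$ and all prices have positive probability. Its value and cost tables are arbitrary. Deterministic relations are expressed by supports of size one.

A *cell* of $d_t$ is a configuration of its parents other than $z_t$. A decision table gives an action for each cell and each price. A cell is *possible* if its observations have positive probability when the actions recorded in it are taken. This depends only on the pattern, and cell shrinking deletes all other cells. **All cells below are possible cells.**

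A set $B$ of random parents of $d_t$ is *removable* if, in every network over the pattern, deleting the arcs from $B$ to $d_t$ leaves the optimal expected value unchanged.

## 3 Worlds and matched pairs

### 3.1 Worlds

A *world* $\omega$ selects one value $\omega_\rho\in\Sigma_\rho$ for each row $\rho$. A world and a sequence of actions determine all random nodes: in topological order, each node takes the value selected in the row indicated by its parents.

If the $\omega_\rho$ are drawn independently from their rows, this reproduces the distribution of the network under those actions. Representations of this kind are familiar from [2, 15].

For a cell $h$, let $W_h$ be the nonempty set of worlds that produce the observations of $h$ under the actions of $h$.

Let $h,h'$ be cells of the same decision. A set $S$ of rows is *exchangeable* if, for all $\omega\in W_h$ and $\omega'\in W_{h'}$, exchanging their $S$-coordinates gives worlds $\tilde\omega\in W_h$ and $\tilde\omega'\in W_{h'}$. Equivalently,

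$$W_h=F\times C,\qquad W_{h'}=F\times C', \tag{1}$$

where $F$ is a set of assignments to $S$, and $C,C'$ are sets of assignments to the other rows.

The empty set is exchangeable. So is the union of two exchangeable sets $S$ and $T$: overwriting $\omega$ by $\omega'$ first on $S$ and then on $T$ keeps it in $W_h$, and symmetrically for $\omega'$. Hence there is a largest exchangeable set. A pair $(\omega,\omega')\in W_h\times W_{h'}$ is *matched* if its members agree on that set.

The next lemma adapts the factorization argument of Miklau and Suciu [12] to two conditioning events and real-valued functions.

**Lemma 1** *Let $X:W_h\to\mathbb R$ and $X':W_{h'}\to\mathbb R$. Then $E[X\mid W_h]=E[X'\mid W_{h'}]$ in all networks over the pattern if and only if $X(\omega)=X'(\omega')$ for all matched pairs.*

**Proof:** Suppose the functions agree on matched pairs, and write (1) for the largest exchangeable set. Then $X$ and $X'$ are the same function of the $F$-component. That component has the same conditional distribution given $W_h$ as given $W_{h'}$, so the expectations agree.

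For the converse, take as variables all but one of the positive probabilities in each row. The expectation of any function of $\omega$ is a polynomial of degree at most one in the variables of each row. Evaluating this polynomial at the point masses of a world returns the value of the function in that world.

Let $N=E[X1_{W_h}]$ and $M=P(W_h)$, and define $N',M'$ likewise. The hypothesis gives $NM'=N'M$ on an open set, hence as polynomials. Write $N/M=N_0/M_0$ in lowest terms. By unique factorization there are nonzero polynomials $H,H'$ with

$$N=N_0H,\quad M=M_0H,\quad N'=N_0H',\quad M'=M_0H'.$$

Let $S$ be the set of rows whose variables occur in $N_0$ or $M_0$. Degrees in a row add under multiplication, so no variable of these rows occurs in $H$ or $H'$. Evaluating at worlds gives

$$W_h=\{M_0\ne0\}\times\{H\ne0\},\qquad W_{h'}=\{M_0\ne0\}\times\{H'\ne0\}.$$

Thus $S$ is exchangeable. On their domains, $X$ and $X'$ both equal $N_0/M_0$, a function of the $S$-coordinates. Matched worlds agree on $S$. The lemma is proved. □

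### 3.2 Evaluation along the reference actions

Fix a network. For a cell $h$ of $d_t$, let $Q(h,a)$ be the conditional expectation of all value tables plus the costs of later decisions, when $a$ is taken and later decisions are optimal. Put

$$D_h(a)=Q(h,a)-Q(h,0),\qquad G_t(D)=\sum_z P(z_t=z)\max_{a\in A_t}\{D(a)+c_t(z,a)\}.$$

The optimal actions in $h$ at price $z$ are the maximizers of $D_h(a)+c_t(z,a)$. By backward induction, a policy is optimal exactly when it takes such actions wherever it arrives with positive probability. Note that $D_h$ does not depend on $c_1,\dots,c_t$.

For $\omega\in W_h$, the *run* $(h,a,\omega)$ is the configuration obtained in world $\omega$ by taking the actions of $h$, then $a$, and then $0$ at every later decision. Let $x_v(h,a,\omega)$ be the configuration of the parents of $v$ in this run. For $s>t$, let $g_s(h,a,\omega)$ be the cell of $d_s$ in it. Then

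$$Q(h,a)=E\Big[\sum_v f_v\big(x_v(h,a,\omega)\big)+\sum_{s>t}G_s\big(D_{g_s(h,a,\omega)}\big)\ \Big|\ W_h\Big]. \tag{2}$$

For $t=n$ this is the definition. For $t<n$, the sets $W_g$ of the cells $g$ of $d_{t+1}$ that extend $(h,a)$ partition $W_h$. The value of arriving at $g$ is $Q(g,0)+G_{t+1}(D_g)$, and (2) follows by induction. Expansions of this type are used in econometrics [1].

Call $h$ and $h'$ *interchangeable* if $D_h=D_{h'}$ in every network over the pattern.

**Proposition 1**

1. *Interchangeable cells have the same optimal actions in every network and at every price. For any other pair of cells of a decision, there is a network in which they have no optimal action in common at any price.*
2. *A set $B$ of random parents of $d_t$ is removable if and only if any two cells that agree outside $B$ are interchangeable.*

**Proof:** The first sentence is immediate. Suppose $D_h(a)\ne D_{h'}(a)$ in some network. At all prices put $c_t(z,0)=0$, put $c_t(z,a)$ strictly between $-D_h(a)$ and $-D_{h'}(a)$, and make the other entries very negative. Then $a$ is uniquely optimal in one cell and $0$ in the other. This proves part 1.

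If the condition in part 2 holds, part 1 gives a table for $d_t$ that ignores $B$ and is optimal in every cell.

If it fails for $h,h'$, take the network just constructed. The two cells record the same earlier actions, because $B$ contains only random nodes. Choose $c_{t-1},\dots,c_1$, in this order, to make those actions uniquely optimal everywhere. Every optimal policy now reaches both cells and acts differently in them. So no optimal policy ignores $B$ at $d_t$. □

## 4 Dimension shrinking and twin cells

Interchangeability quantifies over all numbers and involves nested maximizations. This section replaces it by a finite combinatorial condition.

Four objects $x_1,x_2,x_3,x_4$ *cancel* if

$$(x_1=x_2\text{ and }x_3=x_4)\quad\text{or}\quad(x_1=x_3\text{ and }x_2=x_4).$$

This says that the multisets $\{x_1,x_4\}$ and $\{x_2,x_3\}$ coincide, that is,

$$1[x_1=x]-1[x_2=x]=1[x_3=x]-1[x_4=x]\quad\text{for every }x. \tag{3}$$

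We define twins recursively, from the last decision to the first. Two cells $h,h'$ of $d_t$ are *twins* if, for every action $a$ and every matched pair $(\omega,\omega')$, the four runs

$$(h,a,\omega),\quad(h,0,\omega),\quad(h',a,\omega'),\quad(h',0,\omega')$$

satisfy the following:

- For each value node, the four configurations of its parents cancel.
- For each later decision, its four cells cancel, with "are twins" in place of equality.

The definition does not involve the prices.

In the example of Section 1, take the two cells with $o=1$. The largest exchangeable set consists of all rows except that of $x_2$. Matched worlds therefore agree on $x_1$, and hence on $y$. Run 1 agrees with run 3 at the value node, and run 2 with run 4, so the cells are twins.

Lonely arcs fit the same picture. Let $b\to d_n$ be lonely in a smooth skeleton, in the sense of [22], and let $h,h'$ differ only in $b$. The rows of the downstream random nodes are unconstrained by both cells, so matched worlds agree on them. Downstream value nodes then cancel in the second way, and upstream value nodes in the first.

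**Theorem 1** *In every pattern of Section 2, twins are interchangeable.*

**Proof:** We use backward induction on the decision. Let $h,h'$ be twins, and fix a network and an action $a$. Write $U(h,a,\omega)$ for the expression inside the expectation in (2).

Take a matched pair. By the induction hypothesis, twins at later decisions have equal vectors $D$. So the four values of each summand of $U$ cancel, and

$$U(h,a,\omega)-U(h,0,\omega)=U(h',a,\omega')-U(h',0,\omega').$$

Lemma 1 gives $D_h(a)=D_{h'}(a)$. □

### 4.1 Completeness

A pattern is *rich at* $d_t$ if at least one of the following holds.

**(a)** The price of $d_s$ has at least $2^{s-t-1}$ values, for each $s>t$.

**(b)** Every two of the decisions $d_t,\dots,d_n$ are parents of a common value node.

Condition (a) always holds at the last two decisions. It is also no restriction when the price frames are left unspecified, as all frames are in a skeleton. Condition (b) needs no fluctuating prices.

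**Theorem 2** *If a pattern is rich at $d_t$, then two cells of $d_t$ are interchangeable if and only if they are twins.*

We need one more lemma.

**Lemma 2** *Let $D^1,\dots,D^m\in\mathbb R^{A}$ be distinct vectors with $D^i(0)=0$, and let $w_1,\dots,w_m$ be reals, not all zero. Then*

$$\gamma\longmapsto\sum_i w_i\max_{\alpha\in A}\{D^i(\alpha)+\gamma_\alpha\}$$

*is not constant on $\mathbb R^A$.*

**Proof:** Discard the terms of weight zero. Renumber so that $D^1$ is minimal in the coordinatewise order among the remaining vectors. Put $\gamma_0=0$ and $\gamma_\alpha=-D^1(\alpha)-\varepsilon$ for $\alpha\ne0$, where $\varepsilon>0$ is small.

The first maximum is attained only at $0$. Every other $D^i$ exceeds $D^1$ in some coordinate, so its maximum is not attained at $0$. The derivative with respect to $\gamma_0$ is therefore $w_1\ne0$. □

**Proof of Theorem 2:** Say that a network *separates* two cells if their vectors $D$ differ. By Theorem 1, it suffices to separate any two cells of $d_t$ that are not twins.

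*Choice of the probabilities.* Consider all pairs $h,h'$ of cells of a common decision, and all functions $X,X'$ with values in $\{-1,0,1\}$ that differ on some matched pair. By Lemma 1, each difference $E[X\mid W_h]-E[X'\mid W_{h'}]$ is a nonzero rational function of the row probabilities. There are finitely many of them. Fix row probabilities at which none vanishes, and call this property *genericity*. It applies even to functions $X,X'$ selected later in the proof.

*Witnesses.* Each pair $p=(h,h')$ of non-twins, at a decision $d_{t(p)}$, has a witness. This consists of an action $a$, a matched pair $(\omega,\omega')$, and a node at which the four runs fail to cancel. Fix one witness for each pair. Put $s(p)=s$ if the node is $d_s$, and $s(p)=n+1$ if it is a value node. By (2),

$$D_h(a)-D_{h'}(a)=\Delta^p_{t(p)+1}+\dots+\Delta^p_n+\Delta^p_{n+1}.$$

Here $\Delta^p_{n+1}$ collects the terms of the value nodes. For $s\le n$,

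$$\Delta^p_s=\sum_g w_p(g)\,G_s(D_g),$$

where $g$ ranges over the cells of $d_s$, and

$$
\begin{aligned}
w_p(g)={}&P(g_s(h,a,\cdot)=g\mid W_h)-P(g_s(h,0,\cdot)=g\mid W_h)\\
&-P(g_s(h',a,\cdot)=g\mid W_{h'})+P(g_s(h',0,\cdot)=g\mid W_{h'}).
\end{aligned}
$$

The term $\Delta^p_{n+1}$ is a linear form in the entries of the value tables. If $s(p)=n+1$, then (3) and genericity show that one of its coefficients is nonzero.

*Case (a).* Build a binary tree whose root is the pair to be separated. A node $p$ with $s(p)=n+1$ is a leaf. Otherwise, let $g^1,g^2,g^3,g^4$ be the cells of $d_{s(p)}$ in the four runs of its witness. They fail to cancel. So one of $(g^1,g^2),(g^3,g^4)$ is a pair of non-twins, and so is one of $(g^1,g^3),(g^2,g^4)$. Make these two pairs the children of $p$. If both children are separated, then the four vectors $D_{g^1},\dots,D_{g^4}$ do not cancel.

Call $p$ *open at* $s$ if $t(p)<s\le s(p)$. Such a node has depth at most $s-t-1$. None of its proper descendants is open at $s$, since they belong to $d_s$ or to later decisions. Hence at most $2^{s-t-1}$ nodes are open at $s$.

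For $s=n+1,n,\dots,t+1$, we choose tables so that

$$\Delta^p_s+\dots+\Delta^p_{n+1}\ne0\quad\text{for every }p\text{ open at }s. \tag{4}$$

For $s=n+1$ the open nodes are the leaves. Choose the value tables outside finitely many hyperplanes.

Now let $s\le n$, and suppose (4) holds at $s+1$. The vectors $D_g$ for the cells of $d_s$ are already determined. Every tree node with $t(p)=s$ is open at $s+1$, and is therefore separated. For $p$ open at $s$, define

$$\varphi_p(\gamma)=\Delta^p_{s+1}+\dots+\Delta^p_{n+1}+\sum_g w_p(g)\max_\alpha\{D_g(\alpha)+\gamma_\alpha\}.$$

We claim that $\varphi_p$ is not identically zero.

If $s(p)>s$, take $\gamma_0=0$ and the other coordinates very negative. Every maximum is then zero, and the claim follows from (4) at $s+1$.

If $s(p)=s$, both children of $p$ are separated, so the four vectors of its witness do not cancel. By (3) and genericity, there is a vector $D^*$ with

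$$\sum_{g:\,D_g=D^*}w_p(g)\ne0.$$

Group the cells by their vectors. Lemma 2 shows that $\varphi_p$ is not constant, which proves the claim.

By (a), each node open at $s$ can be given its own price value $z$. Choose $c_s(z,\cdot)$ to be a point at which its function $\varphi_p$ is nonzero, and fill any remaining entries arbitrarily. The left side of (4) equals

$$\sum_z P(z_s=z)\,\varphi_p\big(c_s(z,\cdot)\big).$$

For each open $p$, this is a nonzero linear form in the price probabilities. Some positive distribution makes all these forms nonzero. This establishes (4) at $s$.

The root is open at $t+1$, so it is separated.

*Case (b).* We use costs that do not depend on prices. We prove, by backward induction on $i\ge t$, that any pair $p=(h,h')$ of non-twins at $d_i$ can be separated with the fixed row probabilities.

To *freeze* a decision is to give action $0$ the entry $0$ in its cost table, and the other actions entries so negative that $0$ is optimal in every cell. The function $G$ of that decision then vanishes at all its vectors $D_g$.

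If $s(p)=n+1$, choose value tables with $\Delta^p_{n+1}\ne0$, and freeze $d_n,\dots,d_{i+1}$ in this order. This separates $p$.

Otherwise let $s=s(p)$. One of the pairs $(g^1,g^3),(g^2,g^4)$ consists of non-twins. Its two cells record the same action $a^*\in\{a,0\}$ for $d_i$. By induction, choose a network that separates them, and set $c_s=0$, which preserves the separation. Below, $D_g$ refers to this network.

To a value node shared by $d_i$ and $d_s$, add the term $1[d_i=a^*]\,\gamma_{d_s}$. This adds $\gamma_\alpha$ to $Q(g,\alpha)$ for the cells $g$ of $d_s$ that record $a^*$, and changes nothing for its other cells. If the decisions strictly between $d_i$ and $d_s$ are then frozen, we obtain

$$D_h(a)-D_{h'}(a)=\text{const}\pm\sum_g w^*(g)\max_\alpha\{D_g(\alpha)+\gamma_\alpha\},$$

where the constant does not depend on $\gamma$, and

$$w^*(g)=P(g_s(h,a^*,\cdot)=g\mid W_h)-P(g_s(h',a^*,\cdot)=g\mid W_{h'}).$$

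Under $a^*$, the two matched worlds of the witness lead to cells with different vectors. By genericity, some vector has nonzero total weight $w^*$. Lemma 2 supplies a $\gamma$ that makes the difference nonzero. Fix it, and then freeze $d_{s-1},\dots,d_{i+1}$. The theorem is proved. □

### 4.2 Consequences for decision tables

Twinship does not depend on the price frames, and for large frames it coincides with interchangeability. It is therefore an equivalence relation in every pattern. Proposition 1 and Theorem 2 give the following.

**Corollary 1** *Suppose a pattern is rich at $d_t$.*

1. *A set $B$ of random parents of $d_t$ is removable if and only if any two cells that agree outside $B$ are twins.*
2. *Call a partition of the cells of $d_t$ safe if every network over the pattern has a table that is optimal in all cells and, at each price, constant on each block. The safe partitions are exactly the refinements of the partition into twin classes.* □

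**Corollary 2** *Both conclusions hold at every decision of an influence diagram whose value node has all the decisions among its parents, for arbitrary finite frames and arbitrary zeros.* □

Tables obtained by merging twins are optimal in every cell. They can therefore be used at all decisions simultaneously.

## 5 Utilizing twin cells

The number of worlds is exponential in the number of rows, so the definition should not be applied by enumeration. We give two alternatives.

### 5.1 Arbitrary skeletons

A *scenario* is a configuration of all decisions and random nodes that respects the supports. The scenarios are the leaves of the decision tree once impossible branches are deleted and prices are left out.

**Proposition 2** *The twin classes of all decisions can be computed deterministically in time polynomial in the size of the pattern and the number of scenarios.*

**Proof:** List the scenarios by depth-first search in topological order, and treat the decisions backwards.

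Let $x$ be a configuration of the parents of a value node, or a twin class of a later decision. For an action $a$, put

$$X(\omega)=1[\text{run }(h,a,\omega)\text{ yields }x]-1[\text{run }(h,0,\omega)\text{ yields }x],$$

and define $X'$ from $h'$ in the same way. By (3) and Lemma 1, $h$ and $h'$ are twins exactly when the polynomial $NM'-N'M$ vanishes for all $a$ and $x$.

Each of $N,M,N',M'$ is a signed sum of probabilities of scenarios. Hence

$$NM'-N'M=\sum_i\epsilon_i\prod_\rho q_{i\rho},$$

with polynomially many terms. Here $\epsilon_i=\pm1$, and $q_{i\rho}$ is an integer polynomial of degree at most two in the variables of row $\rho$. Different rows have disjoint variables. So the sum of the squared coefficients of the whole polynomial is

$$\sum_{i,j}\epsilon_i\epsilon_j\prod_\rho\langle q_{i\rho},q_{j\rho}\rangle,$$

where the bracket is the inner product of coefficient vectors. This integer is computable in polynomial time, and it is zero exactly when the polynomial is. □

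### 5.2 An algorithm for staged patterns

A pattern is *staged* if its random, decision and value nodes are divided into slices $0,1,\dots,n$ as follows.

- Slice $t\ge1$ contains $d_t$.
- Each random or value node has its parents in its own slice and the preceding one.
- Some random nodes are marked as observed, and the random parents of $d_t$ are the observed nodes in the slices before $t$.

The *width* is at most $w$ if each slice has at most $w$ nodes and each of their frames has at most $w$ values. Price frames are not restricted.

A cell of $d_t$ is a word of $t$ *letters*. Each letter records the observations of one slice and its action, if it has one. The number of cells is generally exponential in $t$.

**Theorem 3** *Fix $w$. For a staged pattern of width at most $w$, one can construct in time $O(n)$ a layered automaton, with a bounded number of states per layer, that reads two cells of any one decision and decides whether they are twins. If the pattern is rich at $d_t$, a largest removable set of random parents of $d_t$ can be found in time $O(n)$.*

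The difficulty is that twinship is a recursion of depth $n$. We show that one bounded summary of the past serves all levels of that recursion.

For a cell $h$ of $d_t$, let $\sigma(h,\omega)$ be the configuration of slice $t-1$ under the actions of $h$ if $\omega\in W_h$, and $\bot$ otherwise. For a set $S$ of rows in the slices before $t$, put

$$R_S=\{(\sigma(h,\omega),\sigma(h',\omega'),\sigma(h,\tilde\omega),\sigma(h',\tilde\omega')):\ \omega\in W_h,\ \omega'\in W_{h'}\},$$

where the tildes denote the exchange on $S$. The *profile* of $(h,h')$ is the set of all the relations $R_S$, without their labels $S$. The number of conceivable profiles is bounded in terms of $w$.

**Lemma 3** *The profile of $(h,h')$ determines:*

1. *the set $\mathcal M$ of pairs $(\sigma(h,\omega),\sigma(h',\omega'))$ that arise from matched worlds;*
2. *for any next letters $\ell,\ell'$, whether $h\ell$ and $h'\ell'$ are both possible, and if so their profile.*

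**Proof:** The rows of slices $t,\dots,n$ are unconstrained by both cells, so they belong to the largest exchangeable set. A set $S$ of earlier rows is exchangeable exactly when $\bot$ does not occur in $R_S$.

For such an $S$, the pairs of worlds that agree on $S$ are exactly the pairs $(\tilde\omega,\omega')$. Their configurations are obtained by projecting $R_S$ on its third and second coordinates. These projections shrink as $S$ grows, so their intersection is $\mathcal M$.

For part 2, let $\omega_t$ denote the part of $\omega$ in slice $t$. The value $\sigma(h\ell,\omega)$ is a function of $\sigma(h,\omega)$, $\ell$ and $\omega_t$. Given a set $S_t$ of rows in slice $t$, apply this function to all members of $R_S$, using all $\omega_t,\omega'_t$ and their exchanges on $S_t$. Discard the tuples with $\bot$ in one of the first two places. The result is $R_{S\cup S_t}$ for the extended cells, and it is empty exactly when one of them is impossible. □

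The *matrix* of a list of cells contains the profiles of all its ordered pairs, including each cell paired with itself. A *position* consists of four configurations of a slice and a $4\times4$ matrix of profiles. It summarizes four runs.

Given four actions and a common $\omega_t$, we *advance* a position through slice $t$ by computing the four new configurations, reading off their letters, and updating the matrix by Lemma 3. The advance *passes* if the four parent configurations cancel at every value node of slice $t$, and the new position belongs to the set SAFE$_{t+1}$ constructed below.

**Procedure FIND-TWINS**

- Input: a staged pattern.
- Output: for each $t$, a Boolean function TWIN$_t$ on $2\times2$ matrices of profiles.

1. Let SAFE$_{n+1}$ contain all positions.
2. **For** $t=n,\dots,1$:
   - For each $2\times2$ matrix, regarded as that of $(h,h')$, obtain $\mathcal M$ and the matrix of $(h,h,h',h')$. Set TWIN$_t$ to true exactly when, for all $a$, all $(\sigma,\sigma')\in\mathcal M$ and all $\omega_t$, the position with this matrix and configurations $(\sigma,\sigma,\sigma',\sigma')$ passes under the actions $(a,0,a,0)$.
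   - Let SAFE$_t$ contain the positions whose four cells cancel according to TWIN$_t$, and which pass under the actions $(0,0,0,0)$ for every $\omega_t$.

The results on matrices that do not arise from cells are immaterial.

**Proof of Theorem 3:** We prove two statements together by backward induction.

First, TWIN$_t$ decides twinship at $d_t$. Second, a position arising from four cells of $d_t$, with configurations consistent with them, belongs to SAFE$_t$ exactly when every continuation with common rows and reference actions cancels at $d_t,\dots,d_n$ and at the value nodes of slices $t,\dots,n$.

A matched pair of worlds consists of two past parts, which give a member of $\mathcal M$, and an arbitrary common choice of the rows in slices $t,\dots,n$. Value nodes in earlier slices cancel automatically, because $d_t$ does not affect them. Slice $t$ is checked directly, and SAFE$_{t+1}$ checks everything after it. This gives the first statement. The second follows from the first and the definition of SAFE$_t$.

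Each iteration takes time bounded in terms of $w$. The automaton has the $2\times2$ matrices as states, the updates of Lemma 3 as transitions, and TWIN$_t$ as its acceptance test.

For the last assertion, form a layered graph whose vertices are sets of $2\times2$ matrices. An edge through slice $i$ chooses the observed nodes of that slice to be put into $B$, and has their number as its weight. It leads to the set of matrices obtainable by appending possible letters that agree outside $B$.

By Corollary 1, a path from the initial matrix through slices $0,\dots,t-1$ describes a removable set exactly when TWIN$_t$ accepts every matrix in its last vertex. The layers have bounded size, so a heaviest such path is found in linear time. □

The constant grows like a tower of exponentials in $w$, and we make no claim of practical speed. The dependence on $n$ is nevertheless in sharp contrast with the numerical problem, which is coNP-hard at constant width.

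To see this, let $o_1,\dots,o_m$ be observed fair coins. Let a hidden bit $y_i$ copy $o_i$ with probability $k_i/(k_1+\dots+k_i)$, and copy $y_{i-1}$ otherwise. Then $P(y_m=1\mid o)=\sum k_io_i/\sum k_i$. Take $k_1,\dots,k_{m-1}$ to be positive even integers and $k_m=1$. For an integer $K$, offer a choice between the payoff $y_m$ and the sure payoff $(2K+\frac12)/\sum k_i$. The $o_m$-dimension is needed exactly when some of $k_1,\dots,k_{m-1}$ sum to $2K$, which is the subset sum problem.

## 6 Patterns that are not rich

This section shows that richness cannot simply be dropped, either for twins or for any other efficient criterion.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the truth of existential sentences over the reals. The class $\forall\mathbb R$ consists of their complements, and contains coNP.

We use the following known result. Given a matrix of signs, it is $\exists\mathbb R$-hard to decide whether there are points and oriented lines in the plane such that point $i$ lies strictly on the prescribed side of line $j$ for all $i,j$. This problem contains the stretchability of simple pseudoline arrangements, with one point for each region [10, 13, 17, 19].

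**Theorem 4** *For patterns with plain costs and binary decisions, given together with the list of their scenarios, it is $\forall\mathbb R$-complete to decide whether a given random parent of the first decision is removable.*

**Proof:** By Proposition 1, non-removability means that some network separates two cells that differ only in the given parent. Introduce real variables for the table entries, the probabilities $P(W_h)$ and the values $Q(h,a)$. The equations of backward induction then form an existential formula of polynomial size. This proves membership.

For hardness, note that a sign matrix is realizable exactly when there are positive probability vectors $p_i\in\mathbb R^3$, vectors $q_j\in(0,1)^3$ and $\mu\in(0,1)$ such that each $p_i\cdot q_j-\mu$ has the prescribed sign. Indeed, enclose the points in a triangle, use barycentric coordinates, scale down the affine functions defining the lines, and add $\mu=\frac12$. Conversely, $p\mapsto p\cdot q_j-\mu$ is affine, and a nonzero constant function can be replaced by a distant line.

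*The pattern.* Index the matrix entries by the words $I\in\{0,1\}^k$, with $k$ minimal and repetitions allowed. An observed root bit $b$ comes first. For $l=0,\dots,k$, there follow binary decisions $a_l,e_l$ and an observed root bit $u_l$, in this order. A last binary decision $a_{k+1}$ closes the sequence. Deterministic nodes compute

$$\bar a_0=a_0,\qquad \bar a_{l+1}=e_la_{l+1},\qquad \beta_0=b,\qquad
\beta_{l+1}=\begin{cases}\beta_l&\text{if }u_l=0,\\ \bar a_l&\text{if }u_l=1.\end{cases}$$

The word $I=u_0\cdots u_{k-1}$ selects an entry, and two deterministic nodes hold its indices $i$ and $j$. There are three hidden nodes that carry the unknowns:

- a node $x$ with three values, whose parent is $i$ and whose rows are the $p_i$;
- a bit with parents $j,x$, which equals $1$ with probability $q_j(x)$;
- a root bit, which equals $1$ with probability $\mu$.

For each $I$, order these two bits so that the prescribed sign reads $\pi^0_I>\pi^1_I$, where $\pi^0_I$ and $\pi^1_I$ are their probabilities of being $1$ given $I$.

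Let $\kappa$ be a further hidden root bit. A deterministic node $y$ equals $u_k$ if $\kappa=0$. If $\kappa=1$, it equals the first of the two bits when $u_k=0$, and the second when $u_k=1$. The last decision also observes the product $\beta_{k+1}\kappa$. Thus it learns $\kappa$ exactly when $\beta_{k+1}=1$.

For $l\le k$, there are value nodes $v_l$ with parents $u_0,\dots,u_{l-1},\bar a_l$, and $v'_l$ with parents $u_0,\dots,u_{l-1},e_l$. A last value node $v$ has parents $u_0,\dots,u_{k-1},\bar a_{k+1},y$.

All rows of nondeterministic nodes have full support. The pattern has polynomial size and $O(8^k)$ scenarios.

*Live words.* Fix a network. For a word $I$ of length $l\le k$, let $R(I,\beta,\bar a)$ be the optimal expected utility still to be collected after $v_l$ and the cost of $a_l$. Here the bits $u$ seen so far spell $I$, and $(\beta_l,\bar a_l)=(\beta,\bar a)$.

For a word $J$ of length $l+1$, let $T_e(J,\beta)$ be the corresponding value just after $u_l$ is seen, when $e_l=e$ and $\beta_{l+1}=\beta$. By construction, these values depend on nothing else in the past. Put

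$$\delta(J)=T_1(J,1)-T_0(J,1)-T_1(J,0)+T_0(J,0).$$

Call $I$ *live* if

$$R(I,1,1)-R(I,1,0)-R(I,0,1)+R(I,0,0)\ne0.$$

By Proposition 1, $b$ is not removable from $a_0$ exactly when the empty word is live in some network.

*Step 1.* Let $|I|=l\le k$ and $\lambda=P(u_l=0)$. Maximizing over $e_l$ gives

$$
\begin{aligned}
R(I,\beta,\bar a)={}&\text{const}+\lambda T_0(I0,\beta)+(1-\lambda)T_0(I1,\bar a)\\
&+\max\{0,\ \tau+\lambda\delta(I0)\beta+(1-\lambda)\delta(I1)\bar a\},
\end{aligned}
$$

where $\tau$ can be set freely through the entries of $v'_l$ at $I$. So $I$ can be live only if both $\delta(I0)$ and $\delta(I1)$ are nonzero.

If both are nonzero, the affine expression has a unique maximizer in $\{0,1\}^2$. Choosing $\tau$ so that the expression is positive only there makes $I$ live.

*Step 2.* Let $1\le|J|\le k$. Maximizing over $a_{|J|}$ gives

$$T_1(J,\beta)-T_0(J,\beta)=\text{const}+\max\{0,\ \tau'+R(J,\beta,1)-R(J,\beta,0)\},$$

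where $\tau'$ can be set freely through the entries of $v_{|J|}$ at $J$. So $\delta(J)\ne0$ only if $J$ is live. If $J$ is live, a large $\tau'$ makes $\delta(J)\ne0$.

*Step 3.* Let $|I|=k$. When $e_k=0$, the last action does not affect $v$, so $T_0(Iu,\beta)$ does not depend on $\beta$. Hence $\delta(Iu)$ is the value of learning $\kappa$ when $e_k=1$.

The advantage of action $1$ over action $0$ is an affine function $L_I$ of the probability that $y=1$. It is the same function for both values of $u$, and it can be set freely through the entries of $v$ at $I$. Learning $\kappa$ has nonzero value exactly when $L_I$ takes strictly opposite signs at the two posterior probabilities. Thus

$$\delta(I0)\ne0\iff L_I(0)L_I(\pi^0_I)<0,\qquad
\delta(I1)\ne0\iff L_I(\pi^1_I)L_I(1)<0.$$

Some $L_I$ satisfies both conditions exactly when $\pi^1_I<\pi^0_I$.

If the empty word is live, the three steps show that all the prescribed signs hold. Conversely, suppose they hold. Make the choices in the three steps from the longest words to the shortest. No choice disturbs what has already been arranged, and the empty word becomes live. So $b$ is removable exactly when the sign matrix is not realizable. □

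The construction also shows that the first nontrivial demand of condition (a) is necessary. Take $k=0$, and use one and the same root bit for both of the compared bits, so that $\pi^0=\pi^1=\mu$. There are three decisions, and with plain costs $b$ is removable.

Now give the third decision a price with two values, and put the zeros of the two advantage functions in $(0,\mu)$ and $(\mu,1)$. Both $\delta(0)$ and $\delta(1)$ become positive, so the two cells of $a_0$ can be separated. By Theorem 1 they are not twins, although they are interchangeable under plain costs.

## 7 Conclusions

This paper has treated cell shrinking and dimension shrinking together. In a no-forgetting network that is rich at a decision, the twin classes give the smallest layout of its table that can be optimal in every cell for all numbers consistent with the zeros. They also identify exactly the removable sets of observations. They can be computed in time polynomial in the pattern and its decision tree, and for staged patterns of fixed width a test for them can be built in linear time. With plain costs and no richness assumption, removability is $\forall\mathbb R$-complete. Restrictions on the available actions, and networks with forgetting, have not been treated.

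The closest completeness theorem is that of van Merwijk, Carey and Everitt [21]. It uses the graph alone, and its counterexamples are free to choose frames and deterministic mechanisms. Here both are prescribed. Our tree of non-twin pairs plays a role similar to their tree of systems. Determinism and context-specific structure have been exploited in [4, 9, 15]. We know of no earlier complete criterion for sequential decisions that takes a given zero pattern as input.

Lemma 1 rests on an idea of Miklau and Suciu [12], and the profiles of Section 5 follow the finite-state method associated with Courcelle [6]. Engelen, Pérez and Rao [8] proved a related $\forall\mathbb R$-completeness result for comparing states of parametric Markov decision processes, where polynomial transition probabilities are part of the input. In Theorem 4, the probability tables are specified only by their zeros.
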